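# Rate-Independent Chemical Reaction Networks Tolerate Faults in Inverse Proportion to Circuit Depth

Claude

*Autonomous unpublished manuscript*

**Significance.** Computing by stoichiometry removes the need to control reaction rates, but it assumes that reactions never leak and always give their full yield. We determine how much that assumption is needed. Rate-independent chemistry cannot restore a degraded signal, so the accuracy of its parts limits the number of sequential steps it can perform. That limit can nevertheless be nearly reached, using reactions that only copy, average, double and take minima.

**Abstract.** Vasic, Chalk, Luchsinger, Khurshid and Soloveichik showed that non-competitive chemical reaction networks (CRNs) execute ReLU neural networks regardless of reaction rates. Their translation can require stoichiometric accuracy exponential in the depth. We study rate-independent computation when a fraction $\varepsilon$ of the material is faulty. First, every CRN that tolerates such faults, including CRNs with competition, catalysis and feedback, is simulated by a Boolean circuit of depth $1/\varepsilon$, up to polylogarithmic factors. No fixed $\varepsilon>0$ suffices for all computations, since parity of $n$ bits requires $\varepsilon=O(n^{-1/2})$ at any network size. Second, every circuit of depth $d$ on $n$ inputs has a non-competitive bimolecular implementation with tolerance $1/(d+\sqrt{nd})$, again up to polylogarithmic factors. Its size is polynomial for polylogarithmic depth and quasi-polynomial in general. Thus, at quasi-polynomial size and for $d\ge n$, inverse tolerance and parallel time are the same resource. Finally, within the same size bound, Lipschitz ReLU networks can be approximated with output concentrations, convergence time and inverse tolerance that are all polynomial in the depth.

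---

Large computers are built from imperfect parts. Electronic circuits survive this because each gate pushes its signal back toward a standard value, and von Neumann showed that a fixed component quality supports arbitrarily long computations [1]. Molecular circuits restore signals by thresholding, in which a fast reaction removes spurious material before a slow reaction amplifies it [2]. That mechanism depends on reaction rates.

Rate-independent CRNs give up all control of rates. They compute piecewise linear functions through the exchange of reactants for products alone [3]. Vasic et al. [4] made this a programming method by isolating the non-competitive CRNs and compiling ReLU networks into them. Their motivation is that stoichiometry is easier to engineer than kinetics. They also point to two obstacles to scaling: the number of products can grow exponentially with depth, and the dependence of convergence time on the network is not understood. There is a third. Laboratory reactions leak and lose yield [5], so stoichiometry is itself only approximate. How deep a computation can rate-independent chemistry sustain?

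In the first part of the paper we prove limits that apply to all CRNs. If a CRN is correct at all rates despite a fault fraction $\varepsilon$, then its output can be found in about $1/\varepsilon$ parallel steps. No input can influence an output much more than $1/\varepsilon$ reactions away, a distance that a plain chain of conversions already covers. In this sense rate independence rules out signal restoration.

In the second part we show how to compute without restoration. The obvious designs let errors multiply at every layer, which leaves room for only about $\log(1/\varepsilon)$ layers. Errors merely add in networks of minima and averages. We use such a network to evaluate an interactive proof: the limiting reagent selects the prover's best message, and mixing averages over the verifier's coins. The protocol of Goldwasser, Kalai and Rothblum [6] then yields about $1/\varepsilon$ layers, matching the first part.

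In the last part we apply the construction to ReLU networks with analog inputs, and address all three obstacles together.

## 1. Chemical Reaction Networks with Faults

Reaction $j$ of a CRN consumes $r_{ij}$ and produces $p_{ij}$ units of species $i$ per unit of flux. The stoichiometry matrix is $M_{ij}=p_{ij}-r_{ij}$. The *size* $S\ge2$ is the number of species plus the number of reactions. A CRN is *non-competitive* if a species decreased by one reaction is a reactant of no other [4]. We call a CRN *elementary* if it is non-competitive and feed-forward, and each reaction has at most two reactant molecules and at most two product molecules.

In implementations such as DNA strand displacement, each reaction is driven by its own fuel [7]. We therefore give reaction $j$ a *stock* $c_j>0$, chosen by the designer, that bounds its total flux. Fuel is not listed among the reactants.

An input $x$ determines an initial state $a_x$. An analog input $x_l\in[0,1]$ is the concentration of one species. A Boolean input $x_l$ is given by two species, at concentrations $x_l$ and $1-x_l$. All other initial concentrations are fixed. The output in state $b$ is the dual-rail value $b(Y^+)-b(Y^-)$, where $Y^-$ may be omitted.

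The *scale* of species $i$ is the amount of it that the system is equipped to handle:
$$C_i=\max_x a_x(i)+\sum_j c_j\,(r_{ij}+p_{ij}).$$
Species of scale zero are discarded. Inequalities between vectors are componentwise.

**Definition 1.** *Outcome.* An $\varepsilon$-outcome on input $x$ consists of a flux vector $0\le u\le c$ and a state $b\ge0$ such that

1. $|b-a_x-Mu|\le\varepsilon C$, and
2. every reaction $j$ has $u_j=c_j$ or has a reactant $i$ with $b_i=0$.

**Definition 2.** *Tolerance.* A CRN computes $f$ within $\delta$ with tolerance $\varepsilon\in(0,1]$ if, for every $x$, every $\varepsilon$-outcome has output within $\delta$ of $f(x)$. For Boolean $f$ we take $\delta=1/4$.

Condition 1 allows a fraction $\varepsilon$ of each fuel to release its products spontaneously, or to consume its reactants and release nothing. It also covers small pipetting errors and small reverse fluxes. Condition 2 says that the state is static.

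These definitions express rate independence in the presence of faults. Suppose at most $\varepsilon C_i$ of each species is added or removed over time. Fluxes are monotone and bounded, so the state converges. The limit is an $\varepsilon$-outcome under any kinetics in which a reaction's rate stays bounded below while its reactants and fuel do.

Conversely, every $\varepsilon'$-outcome with $\varepsilon'<\varepsilon$ is reached by some choice of rates and faults within this budget. Add the positive part of $b-a_x-Mu$, together with a trace of every species. Every reaction is now applicable, so $u$ can be applied along one straight segment. Then remove the trace and the negative part.

The translation in [4] can have very small tolerance. Its ReLU module passes the positive rail through unchanged. If every node has at least two incoming weights $+1$, then on the all-ones input the positive rail after $d$ layers is at least $2^d$. When the reactions are stocked to run to completion, $C_{Y^+}\ge2^d$. A fault on $Y^+$ alone then forces $\varepsilon\le2\delta\,2^{-d}$, however simple the computed function is.

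## 2. Limits of Computation by Stoichiometry

This section places no restriction on competition, catalysis, feedback, stoichiometric coefficients or stocks.

### A. Tolerance bounds depth

Our Boolean circuits have fan-in two, and their size counts the inputs. The distance between species is measured in the graph that joins two species when they occur in a common reaction.

**Theorem 1.** *Suppose a CRN of size $S$ computes $f:\{0,1\}^n\to\{0,1\}$ with tolerance $\varepsilon$. Then $f$ has a Boolean circuit of size $(S/\varepsilon)^{O(1)}$ and depth*
$$O\big(\varepsilon^{-1}\log^4(S/\varepsilon)\big).$$
*Moreover, $f$ depends only on inputs within distance $O(\varepsilon^{-1}\log^3(S/\varepsilon))$ of the output species.*

The proof is in SI Appendix A. All outcomes give the right answer, so we may choose the faults to make one outcome easy to find. We assign each species a price that rises when the species is overdrawn, and advance reactions according to those prices. The fault allowance lets us damp this process at a rate of nearly $\varepsilon$ per step.

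### B. Tolerance bounds sensitivity

The next limits hold at every network size.

**Theorem 2.** *(a) A CRN computing the parity of $n\ge2$ bits has tolerance less than $\sqrt{10/n}$.*

*(b) Let $P$ be a positive even integer. Let $f$ be the sawtooth on $[0,1]$ that alternates between $0$ and $4\delta$ at the points $k/P$, with Lipschitz constant $L=4\delta P$. A CRN computing $f$ within $\delta$ has tolerance at most $256\,\delta^2/L^2$.*

The proof is in SI Appendix B. Its idea is to pour finished computations into one tube. The mixture initially shows the average of their outputs, and it must spend flux to reach the output for the averaged input. A highly nonlinear function therefore needs large stocks at the output, and faults in large stocks overwhelm the answer.

Part (a) shows that no analogue of von Neumann's theorem holds in this model.

## 3. Programming Without Signal Restoration

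### A. Blocks and amplifiers

A *block* is an acyclic circuit built from three gates, each a single reaction of stock 4:
$$\text{copy: } A\to W_1+W_2,\qquad \text{minimum: } A+A'\to W,\qquad \text{average: } 2A\to W.$$
Each wire has its own species, except that the two wires entering an average share the species $A$. A copy gate may have just one product. The sources, which include constants, have values in $[0,2]$, and each feeds one copy gate. All wire values then lie in $[0,2]$. Binary trees provide larger fan-out, larger minima, and averages of $2^t$ values.

An *amplifier* of gain $\Lambda=2^t$ consists of the reactions $A_l\to2A_{l+1}$, with stock $4\cdot2^l$, for $0\le l<t$.

We connect these parts without cycles, by identifying each output species with at most one source or first amplifier species. The resulting CRN is elementary.

In an outcome, let the *supply* $\bar b_i$ of a species be $b_i$ plus the amount of it consumed by reactions. For $Y^\pm$ the supply is the final concentration. Inputs and constants have scale at most 6, so their supplies are within $6\varepsilon$ of their nominal values.

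**Lemma 1.** *The following hold in every $\varepsilon$-outcome.*

*(a) If the source supplies of a block of depth $D$ are within $E$ of given numbers in $[0,2]$, then its output supplies are within $E+16\varepsilon D$ of the values it computes from those numbers.*

*(b) If the first supply of an amplifier is within $E$ of $v\in[0,2]$, then its last supply is within $\Lambda(E+8\varepsilon\log_2\Lambda)$ of $\Lambda v$.*

*Proof.* Each species is consumed by at most one reaction. Nonnegativity and condition 2 therefore give
$$u_j=\min\Big(c_j,\ \min_{i:\,r_{ij}>0}\bar b_i/r_{ij}\Big).\tag{1}$$
Condition 1 says that $\bar b_i$ is within $\varepsilon C_i$ of $a_x(i)+\sum_kp_{ik}u_k$.

Every ideal flux is at most half its stock, so truncation at $c_j$ does not increase an error. Neither does copying, averaging or taking a minimum. A species produced in a block has scale at most 16, and (a) follows by induction on depth.

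In an amplifier, $A_l$ has scale at most $8\cdot2^l$ for $l\ge1$. Its supply error $E_l$ thus satisfies $E_l\le2E_{l-1}+8\cdot2^l\varepsilon$, which gives (b). ∎

### B. Representing answers by margins

We encode a discrete value by which wire in a family is smallest. The absolute levels are allowed to drift.

**Definition 3.** *Margin.* A *question* is a function $Q$ from inputs to a specified finite set of *answers*. A family of wire values $N_a$, one for each answer, *represents $Q$ with margin $\gamma$* on input $x$ if
$$N_{Q(x)}+\gamma\le2\qquad\text{and}\qquad N_{Q(x)}+\gamma\le N_a\quad\text{for all }a\ne Q(x).$$

For example, $N_0=x_l$ and $N_1=1-x_l$ represent an input bit with margin 1. Two rules build new representations from old ones.

**Lemma 2.** *(Minimum rule.) Let $Q=\phi\circ Q'$, and let $N'$ represent $Q'$ with margin $\gamma$. Then*
$$N_a=\min\{N'_{a'}:\phi(a')=a\}$$
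*represents $Q$ with margin $\gamma$, where an empty minimum is the constant 2.*

*(Average rule.) Let $t$ be a power of two. For $1\le r\le t$, let $N^r$ represent $\psi_r\circ Q$ with margin $\gamma$. Suppose any two distinct answers of $Q$ have different images under at least $\lambda t$ of the maps $\psi_r$, where $0<\lambda\le1$. Then*
$$N_a=\frac1t\sum_rN^r_{\psi_r(a)}$$
*represents $Q$ with margin $\lambda\gamma$.*

*Proof.* Under the minimum rule, the correct answer receives the value $N'_{Q'(x)}$. Every other answer receives either 2 or the value of a wrong answer to $Q'$.

Under the average rule, compare a wrong answer with the correct one term by term. No term is smaller, and at least $\lambda t$ terms are larger by at least $\gamma$. Each term for the correct answer is at most $2-\gamma$. ∎

To compute the parity of two bits, apply the average rule to form their pair, with $\lambda=1/2$, and then apply the minimum rule. A balanced tree of these steps computes the parity of $k$ bits and divides the margin by at most $2k$.

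Treating every gate of a circuit this way would halve the margin in every layer. The next lemma loses only a logarithmic factor over the whole circuit. For a circuit of size at most $s$ and depth $d$, where $s\ge16$ and $1\le d\le s$, write
$$s^*=s^{O(1+\log d/\log\log s)}.$$
This is polynomial in $s$ when $d$ is polylogarithmic in $s$, and it is always $s^{O(\log s/\log\log s)}$.

**Lemma 3.** *For every such circuit there are a list of at most $s^*$ parities of its input bits and a block of size $s^*$ and depth $O(d\log^3s)$ with the following property. If the sources of the block represent the listed parities with margin $\gamma$, then its outputs represent each output bit of the circuit with margin $\Omega(\gamma/\log s)$.*

SI Appendix C proves this by writing the sum-check protocol as a sequence of the two rules. After the input layer, each average compares low-degree polynomials, so its $\lambda$ is close to 1.

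It remains to read out a bit. Given wires $N_0,N_1$ and a number $\gamma$ that is a power of $1/2$, a block can form
$$Z^+=\min\Big(\frac{N_0}2,\frac{N_1+\gamma}2\Big),\qquad Z^-=\min\Big(\frac{N_0}2,\frac{N_1}2\Big).\tag{2}$$
The quantity $(2/\gamma)(Z^+-Z^-)$ always lies in $[0,1]$. If the wires represent a bit with margin $\gamma$, it equals that bit.

### C. Boolean circuits

**Theorem 3.** *Suppose $f:\{0,1\}^n\to\{0,1\}$ has a circuit of size $s$ and depth $d$. Then an elementary CRN of size and total stock $s^*$ computes $f$ with tolerance*
$$\Omega\left(\frac1{(d+\sqrt{nd}\,)\log^4s}\right).$$

*Proof.* Let $k$ be the largest power of two not exceeding $\min(n,\sqrt{nd})$. Split each parity listed in Lemma 3 into $\lceil n/k\rceil$ partial parities of exactly $k$ bits, padding with constant zeros.

A first block, of depth $O(\log^2s)$, copies the inputs and computes each partial parity by its own tree. Ideally the correct wire has value $0$ and the wrong wire has value exactly $1/k$. Amplify both wires by $k$.

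By Lemma 1 the amplified supplies have error $O(\varepsilon k\log^2s)$. This is at most $1/4$ for the stated tolerance. Hence, in every $\varepsilon$-outcome, the *actual* supplies lie in $[0,2]$ and represent the partial parities with margin $1/2$.

We take these actual supplies as the source values of a second block. It combines the partial parities, applies Lemma 3, and ends with (2). Its depth is $D=O(d\log^3s)$. Without further faults it would represent $f(x)$ with a margin $\gamma=\Omega(k/(n\log s))$, and we fix such a $\gamma$ that is a power of $1/2$.

Amplifiers of gain $2/\gamma$ turn $Z^\pm$ into $Y^\pm$. By Lemma 1 the output differs from $f(x)$ by
$$O(\varepsilon D/\gamma)=O\big(\varepsilon\,(nd/k)\log^4s\big).$$
Since $nd/k\le2(d+\sqrt{nd})$, this is at most $1/4$ for the stated tolerance. Every stock is $O(n\log s)$, so the size and the total stock are both $s^*$. ∎

For polynomial size and polylogarithmic depth, Theorem 3 gives polynomial-size CRNs with tolerance $n^{-1/2}/\mathrm{polylog}\,n$. Theorem 2(a) shows that the exponent $1/2$ is optimal for this class. For deep circuits, Theorems 1 and 3 match function by function.

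**Corollary 1.** *Let $n\le d(n)\le2^{\mathrm{polylog}\,n}$. For a family of functions $f_n:\{0,1\}^n\to\{0,1\}$, the following are equivalent.*

1. *It has Boolean circuits of size $2^{\mathrm{polylog}\,n}$ and depth $d\cdot\mathrm{polylog}\,n$.*
2. *It has CRNs of size $2^{\mathrm{polylog}\,n}$ and tolerance $1/(d\cdot\mathrm{polylog}\,n)$.*
3. *It has elementary CRNs with the bounds in 2.*

*Proof.* Theorem 3 gives $1\Rightarrow3$, the implication $3\Rightarrow2$ is immediate, and Theorem 1 gives $2\Rightarrow1$. ∎

In this regime, competition, catalysis and feedback improve tolerance by at most a polylogarithmic factor.

## 4. Deep ReLU Neural Networks

For analog computation, the relevant parameter is the Lipschitz constant of the function itself. It can be exponentially smaller than the product of the layers' weight norms.

**Theorem 4.** *Let a ReLU network with $d$ layers, rational weights and biases, and description length at most $s$ compute $f:[0,1]^n\to[0,1]$. Let $f$ be $L$-Lipschitz in the maximum norm, with $L\ge1$. Let $0<\delta\le1/4$, and enlarge $s$ so that $s\ge\max(16,nL/\delta)$.*

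*Then an elementary CRN of size and total stock $s^*$ computes $f$ within $\delta$ with tolerance*
$$\varepsilon=\Omega\left(\frac{\delta^4}{n^2L^2\,d\,\log^5s}\right).$$
*Its output concentrations are $O(n^2L^2\delta^{-3}\log s)$. Under mass-action kinetics with rate constants at least $\kappa$, with the faults arriving at arbitrary times, the output is within $\delta$ of $f(x)$ at all times $t\ge1/(\kappa\varepsilon^2)$.*

*Proof.* We round the input on several shifted grids and average the results. Let $K=\lceil4L/\delta\rceil$. Let $J$ and $I$ be the least powers of two with $J\ge4n/\delta$ and $I\ge4/\delta$.

For each shift $e\in\{0,\dots,J-1\}$, define thresholds $\theta_{e,k}=(k+e/J)/K$ for $0\le k<K$. The $nK$ comparisons $x_l>\theta_{e,k}$ determine a point $\hat x\in[0,1]^n$ by
$$\hat x_l=\frac1K\,\#\{k:x_l>\theta_{e,k}\},$$
and $\|\hat x-x\|_\infty\le1/K$. Consequently the mean of the $I$ bits $[f(\hat x)\ge r/I]$, for $1\le r\le I$, is within $L/K+1/I\le\delta/2$ of $f(x)$.

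A Boolean circuit of size $s^{O(1)}$ and depth $O(d\log s)$ computes these bits from the comparisons. Indeed, after clearing denominators, each layer multiplies integers of $s^{O(1)}$ bits by constants, adds them, and tests signs. Each of these operations has polynomial size and logarithmic depth.

The wires $N_0=x_l$ and $N_1=\theta_{e,k}$ represent a comparison with margin $|x_l-\theta_{e,k}|$. Call a shift *good* if all its comparisons have margin at least $1/(2JK)$. The thresholds of all shifts are distinct multiples of $1/(JK)$, so each coordinate spoils at most one shift. At most a fraction $n/J\le\delta/4$ of the shifts are not good.

For each shift, compute the required parities of the comparisons by trees and apply Lemma 3. For good shifts, the $I$ output bits have margin at least
$$\gamma=\Omega\left(\frac1{JK\cdot nK\log s}\right)=\Omega\left(\frac{\delta^3}{n^2L^2\log s}\right),$$
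where we take $\gamma$ to be a power of $1/2$.

Apply (2) to all $IJ$ pairs of wires. Average the $Z^+$ values, average the $Z^-$ values, and amplify both averages by $2/\gamma$. Every shift contributes a number in $[0,1]$, and every good shift contributes a number within $\delta/2$ of $f(x)$. The ideal output is therefore within $3\delta/4$ of $f(x)$.

Everything before the amplifiers is a single block, of size $s^*$ and depth $D=O(d\log^4s)$. By Lemma 1, faults change the output by $O(\varepsilon D/\gamma)$, which is at most $\delta/4$ for the stated tolerance. The output concentrations are $O(1/\gamma)$. The time bound is proved in SI Appendix D. ∎

By Theorem 2(b), the quadratic dependence on $L$ is necessary, as is a polynomial dependence on $\delta$. In particular, some approximation error must be allowed.

## 5. Related Work

Chen, Doty, Reeves and Soloveichik [3] characterized the functions computable by rate-independent CRNs. Non-competition and the translation from ReLU networks are due to Vasic et al. [4], and our reactions are among the basic modules of these two papers. Further structure has been developed through graphical conditions [8] and abelian networks [9]. Recent work gives exact polynomial-size ReLU networks for efficiently solvable optimization problems [10], which translate into small CRNs by [4]. These results assume exact stoichiometry. To our knowledge, no general relation between tolerance and depth was known.

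Alistarh et al. [11] obtain leak-robust detection in population protocols under random scheduling. Kini and Doty [12] study discrete CRNs whose reactions may run backwards. Leak can also be reduced by molecular design [13], which in our terms lowers $\varepsilon$. Seelig and Soloveichik [14] found completion times quadratic in depth for layered strand displacement circuits. Theorem 4 has the same dependence on depth for general ReLU networks, up to logarithmic factors.

Circuits of minima and averages are Markov decision processes. The classical simulation of Boolean circuits by such processes [15] allows an exponentially small gap between the two answers. Their relation to space-bounded interactive proofs is also classical [16, 17]. The algebra in Lemma 3 is that of sum-check [18] and of Goldwasser, Kalai and Rothblum [6], with two claims merged by a random linear combination as in [19]. We choose its parameters so that every verifier state, including the prover's current message, can be a species. Kalai, Raz and Regev [20] used related proof systems to encode computations in approximate linear programs. Averaging over shifted comparisons appears in [21].

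The potential in the proof of Theorem 1 is a variant of Sherman's regularizer [22], which Jambulapati, Jin, Sidford and Tian used to solve regularized games to high accuracy [23]. The iteration is a Bregman proximal point method [24]. What we add is that its fixed point is an outcome of the CRN, with the regularization playing the role of the faults. The mixing argument for Theorem 2 builds on the superadditivity principle of Chalk et al. [25].

## 6. Conclusion

Rate independence costs the ability to restore signals, so component quality limits the depth of a computation. The best possible limit is about $1/\varepsilon$ layers, exponentially more than direct compilation guarantees. Non-competitive bimolecular CRNs attain it once the depth is at least the number of inputs.

Several questions remain. Beyond polylogarithmic depth our networks have quasi-polynomial size, and we do not know whether polynomial size suffices. We also do not know whether the term $\sqrt{nd}$ is necessary at intermediate depths. Our limits concern worst-case faults, and independent random faults might permit more. Finally, the construction is far too large for current laboratories. Since every block accumulates errors only additively, training small networks of minima and averages directly may be a practical way to obtain the same protection.

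## Supplementary Information Appendix

### A. Proof of Theorem 1

We first identify one outcome, then give an iteration that converges to it, and finally implement the iteration as a circuit.

Fix an input $x$. Write fluxes as $u_j=c_jv_j$, with $v$ in the unit cube, and put
$$A_{ij}=\frac{M_{ij}c_j}{C_i},\qquad w_{ij}=|A_{ij}|,\qquad z_i(v)=\frac{a_x(i)}{C_i}+(Av)_i.$$
The definition of scale gives $\sum_jw_{ij}\le1$ and $|z_i(v)|\le1$. Choose $0<\sigma\le1/4$ such that
$$9\sigma\ln(S/\sigma)\le\varepsilon/4,\qquad 1/\sigma=O\big(\varepsilon^{-1}\log(S/\varepsilon)\big).$$

Give each species a price $y_i>0$, and write $\xi=(v,y)$. Define
$$\mu_j(y)=1+\sum_iw_{ij}y_i,\qquad\rho_i(v)=\frac12\sum_jw_{ij}v_j^2,$$
$$R(\xi)=\frac12\sum_j\mu_j(y)v_j^2+8\sum_iy_i(\ln y_i-1),\qquad G(\xi)=\big(-\mathbf 1-A^{\mathsf T}y,\ z(v)\big).$$
The gradient $\nabla R$ has components $\mu_j(y)v_j$ and $\rho_i(v)+8\ln y_i$. The linear part of $G$ is skew-symmetric, so
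$$\langle G(\xi)-G(\xi'),\ \xi-\xi'\rangle=0.\tag{3}$$

Let $\operatorname{clip}$ denote truncation to $[0,1]$, and consider the equations
$$\sigma\big(\rho_i(v)+8\ln y_i\big)=-z_i(v),\qquad v_j=\operatorname{clip}\frac{1+(A^{\mathsf T}y)_j}{\sigma\mu_j(y)}.\tag{4}$$
The first defines $y$ as a continuous function of $v$. Brouwer's theorem applied to the second then gives a solution $\xi^*=(v^*,y^*)$.

Let $\mathcal K$ be the set of pairs $(v,y)$ with $v$ in the cube and $y$ any real vector. Equations (4) say that
$$\langle\sigma\nabla R(\xi^*)+G(\xi^*),\ \zeta-\xi^*\rangle\ge0\qquad\text{for all }\zeta\in\mathcal K.\tag{5}$$

**Lemma 4.** *We have $y_i^*\le S/\sigma$ and $z_i(v^*)\ge-\varepsilon/4$ for every species $i$. Every reaction $j$ with $v_j^*<1$ has a reactant $i$ with $z_i(v^*)\le\varepsilon/4$.*

*Proof.* Observe that
$$\langle G(\xi^*),\xi^*\rangle=-\sum_jv_j^*+\sum_i\frac{y_i^*a_x(i)}{C_i}\ge-S,\qquad\langle\nabla R(\xi^*),\xi^*\rangle\ge8\sum_iy_i^*\ln y_i^*.$$
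Taking $\zeta=0$ in (5) gives $\sum_iy_i^*\ln y_i^*\le S/(8\sigma)$. Each term is at least $-1/e$, so each is at most $S/\sigma$. Since $S/\sigma>e$, it follows that $y_i^*\le S/\sigma$. By (4),
$$z_i(v^*)\ge-\sigma\big(\tfrac12+8\ln(S/\sigma)\big)\ge-\varepsilon/4.$$

If $v_j^*<1$, then (4) gives $\sigma\mu_j(y^*)v_j^*\ge1+(A^{\mathsf T}y^*)_j$. Hence
$$\sum_iy_i^*\big(\sigma w_{ij}v_j^*-A_{ij}\big)\ge1-\sigma\ge\tfrac12.$$
Terms with $A_{ij}\ge0$ are nonpositive, and every other term is at most $2y_i^*$. So some $i$ with $A_{ij}<0$ has $y_i^*\ge1/(4S)$. This species is a reactant of $j$, and (4) gives $z_i(v^*)\le8\sigma\ln(4S)\le\varepsilon/4$. ∎

An approximation to $z(v^*)$ now determines $f(x)$. Suppose $|\hat z_i-z_i(v^*)|\le\varepsilon/4$ for all $i$. Set $b_i=0$ if $\hat z_i\le\varepsilon/2$, and $b_i=C_i\hat z_i$ otherwise. By Lemma 4, $|b_i/C_i-z_i(v^*)|\le3\varepsilon/4$, and each reaction with $v_j^*<1$ has an absent reactant.

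Thus $b$, together with the fluxes $c_jv_j^*$, is an $\varepsilon$-outcome. Rounding its output gives $f(x)$, which is therefore a fixed function of $\hat z_{Y^+}$ and $\hat z_{Y^-}$.

To approximate $v^*$, define a step from $\xi=(v,y)$ to $\xi'=(v',y')$ by the implicit equations
$$\rho_i(v')+8\ln y_i'=(1-\sigma)\big(\rho_i(v)+8\ln y_i\big)-z_i(v'),\tag{6}$$
$$v_j'=\operatorname{clip}\frac{(1-\sigma)\mu_j(y)v_j+1+(A^{\mathsf T}y')_j}{\mu_j(y')}.\tag{7}$$

**Lemma 5.** *For fixed $\xi$, computing $y'$ from $v'$ by (6) and then a new $v'$ by (7) is a $\frac12$-contraction of the cube in the maximum norm. In particular, the step is well defined.*

*Proof.* Both $\rho_i$ and $z_i$ are 1-Lipschitz on the cube, so $v'\mapsto\ln y'$ is $\frac14$-Lipschitz.

Now vary $\ln y'$ at unit speed in the maximum norm. The numerator and denominator in (7) each change at speed at most $\sum_iw_{ij}y_i'\le\mu_j(y')$. Wherever their quotient lies in $[0,1]$, it therefore changes at speed at most 2. Elsewhere its truncation is locally constant. Hence $\ln y'\mapsto v'$ is 2-Lipschitz. ∎

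We measure progress by
$$B(\zeta,\xi)=R(\zeta)-R(\xi)-\langle\nabla R(\xi),\zeta-\xi\rangle.$$

**Lemma 6.** *Each step satisfies $B(\xi^*,\xi')\le(1-\sigma)B(\xi^*,\xi)$. Moreover,*
$$B(\xi^*,\xi)\ge\frac12\|v-v^*\|_2^2+\sum_i\big(\sqrt{y_i}-\sqrt{y_i^*}\big)^2.\tag{8}$$

*Proof.* The second derivative of $R$ in a direction $(\alpha,\beta)$ is
$$\sum_j\mu_j(y)\alpha_j^2+2\sum_{i,j}w_{ij}v_j\alpha_j\beta_i+8\sum_i\frac{\beta_i^2}{y_i}\ \ge\ \sum_j\alpha_j^2+7\sum_i\frac{\beta_i^2}{y_i},$$
because $2|\alpha_j\beta_i|\le y_i\alpha_j^2+\beta_i^2/y_i$. Thus $R$ is convex and $B\ge0$. Integrating along a segment gives
$$B(\xi^*,\xi)\ge\frac12\|v-v^*\|_2^2+7\sum_i\Big(y_i^*\ln\frac{y_i^*}{y_i}-y_i^*+y_i\Big).$$
The inequality $\ln t\le t-1$ at $t=\sqrt{y_i/y_i^*}$ now yields (8).

Equations (6) and (7) say that
$$\langle\nabla R(\xi')-(1-\sigma)\nabla R(\xi)+G(\xi'),\ \zeta-\xi'\rangle\ge0\qquad\text{for all }\zeta\in\mathcal K.$$
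Take $\zeta=\xi^*$ here and $\zeta=\xi'$ in (5). Adding the two inequalities and using (3) gives
$$(1-\sigma)\langle\nabla R(\xi')-\nabla R(\xi),\ \xi^*-\xi'\rangle\ge\sigma\langle\nabla R(\xi^*)-\nabla R(\xi'),\ \xi^*-\xi'\rangle.$$
The inner product on the left equals $B(\xi^*,\xi)-B(\xi^*,\xi')-B(\xi',\xi)$. The one on the right equals $B(\xi^*,\xi')+B(\xi',\xi^*)$. Since $B\ge0$, the contraction follows. ∎

*Proof of Theorem 1.* Put $\Gamma=S/\varepsilon$. In this proof, "polynomial" means $\Gamma^{O(1)}$.

Start at $v=0$ and $y=\mathbf 1$, where $\nabla R=0$. By Lemma 4 the initial value $B_0$ of $B(\xi^*,\xi)$ is polynomial.

We store $v$ and $\ln y$ in fixed-point notation, keeping $v$ in the cube. The derivatives of $B(\xi^*,\xi)$ with respect to $v_j$ and $\ln y_i$ are, respectively,
$$\mu_j(y)(v_j-v_j^*)+v_j\sum_iw_{ij}(y_i-y_i^*),\qquad y_i\sum_jw_{ij}v_j(v_j-v_j^*)+8(y_i-y_i^*).$$
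By (8), prices are polynomially bounded wherever $B\le B_0+1$. These derivatives are therefore polynomially bounded within distance 1 of any such point, in the stored coordinates.

It follows that computing a step to a suitable inverse-polynomial accuracy adds at most $\sigma\varepsilon^2/256$ to $B$. By induction and Lemma 6, after $t$ approximate steps
$$B\le(1-\sigma)^tB_0+\varepsilon^2/256.$$
After $O(\sigma^{-1}\log\Gamma)$ steps, (8) gives $\|v-v^*\|_\infty\le\varepsilon/8$. Computing $z(v)$ within $\varepsilon/8$ supplies the required $\hat z$.

By Lemma 5, each step takes $O(\log\Gamma)$ alternations of (6) and (7), and the rounding errors of these alternations sum geometrically. There are thus $O(\varepsilon^{-1}\log^3\Gamma)$ alternations in total.

Equation (6) keeps $|\ln y_i|=O(1/\sigma)$. Within a step it also gives $\ln y_i'\le\max(0,\ln y_i)+1$, so all intermediate prices are polynomially bounded. The denominators in (7) are at least 1. Words of $O(\log\Gamma)$ bits therefore suffice throughout.

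Any fixed operation on a constant number of such words can be computed from its truth table in polynomial size and depth $O(\log\Gamma)$. This includes operations involving the real constants of the CRN, and the final decision from $\hat z_{Y^\pm}$. Carry-save addition sums $S$ words within the same bounds. Each alternation has a constant number of stages of these two kinds, so the circuit has polynomial size and depth $O(\varepsilon^{-1}\log^4\Gamma)$.

Finally, an alternation passes information only between a reaction and its own species. Hence $\hat z_{Y^\pm}$, and with them $f(x)$, depend only on initial concentrations within distance $O(\varepsilon^{-1}\log^3\Gamma)$ of the outputs. ∎

### B. Proof of Theorem 2

Call a state $a\ge0$ *near $x$* if $|a-a_x|\le\varepsilon C/2$. Both parts of the theorem follow from one inequality about mixtures.

**Lemma 7.** *Suppose a CRN computes $f$ within $\delta$ with tolerance $\varepsilon$. There is a function $\Phi$ on states, with $0\le\Phi\le8\delta/\varepsilon$, that has the following property. If $a=\sum_k\lambda_ka_k$ is a convex combination, $a$ is near $x$, and each $a_k$ is near $x_k$, then*
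$$\Phi(a)-\sum_k\lambda_k\Phi(a_k)\ \ge\ \Big|f(x)-\sum_k\lambda_kf(x_k)\Big|-2\delta.$$

*Proof.* Delete from the output expression any output species that is absent in every $\varepsilon/2$-outcome on every input. Call the remaining linear form $o$. It agrees with the output on all these outcomes.

A retained output species $Y$ is present in some $\varepsilon/2$-outcome. Raising its concentration by $\varepsilon C_Y/2$ gives an $\varepsilon$-outcome on the same input. Both outputs are within $\delta$ of the same value, so $C_Y\le4\delta/\varepsilon$. Let $\omega_j=|o(M_{\cdot j})|$. Then $\omega\cdot c\le8\delta/\varepsilon$.

Call $u$ *feasible at $a$* if $0\le u\le c$ and $a+Mu\ge0$. Define $\Phi(a)$ as the maximum of $\omega\cdot u$ over feasible $u$. It has the stated range.

By compactness, every feasible vector lies below one that is maximal in the componentwise order. At a maximal vector, each reaction has exhausted its stock or lacks a reactant. So if $a$ is near $x$, a maximal vector $u$ and the state $a+Mu$ form an $\varepsilon/2$-outcome on $x$.

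Choose maximal vectors $u_k$ attaining $\Phi(a_k)$. Their mixture $\bar u=\sum_k\lambda_ku_k$ is feasible at $a$. Extend it to a maximal $u\ge\bar u$. Then
$$\Phi(a)-\sum_k\lambda_k\Phi(a_k)\ge\omega\cdot(u-\bar u)\ge\Big|o(a+Mu)-\sum_k\lambda_k\,o(a_k+Mu_k)\Big|.$$
Each value of $o$ on the right is within $\delta$ of the corresponding value of $f$. ∎

*Proof of Theorem 2.* (a) Starting from $x$, flip a uniformly random bit $k$ times, and let $a_x^{(k)}$ be the expected initial state of the resulting input. It differs from $a_x$ by at most $k/n$ on each input species and agrees with $a_x$ elsewhere. Input species have scale at least 1, so $a_x^{(k)}$ is near $x$ when $k\le\varepsilon n/2$.

The state $a_x^{(k+1)}$ is the average of $a_{x'}^{(k)}$ over the $n$ neighbors $x'$ of $x$, all of which have the opposite parity. Apply Lemma 7 with $\delta=1/4$ and average over $x$. The mean of $\Phi(a_x^{(k)})$ increases by at least $1/2$ from $k$ to $k+1$, as long as $k+1\le\varepsilon n/2$.

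Therefore $\frac12\lfloor\varepsilon n/2\rfloor\le2/\varepsilon$, which gives $n<8/\varepsilon^2+2/\varepsilon\le10/\varepsilon^2$.

(b) Put $\Phi_k=\Phi(a_{k/P})$. For $0<k<P$, Lemma 7 gives
$$\Phi_k-\tfrac12(\Phi_{k-1}+\Phi_{k+1})\ge2\delta.$$
The sequence $\Phi_k-2\delta k(P-k)$ is thus concave, and it is nonnegative at both ends. At $k=P/2$ we obtain $\delta P^2/2\le8\delta/\varepsilon$. Hence $\varepsilon\le16/P^2=256\,\delta^2/L^2$. ∎

### C. Proof of Lemma 3

**Encoding the layers.** Insert identity gates so that the circuit has layers $0,\dots,d$, each with at most $s$ nodes and each reading only the preceding layer. Put
$$h=\big\lceil\sqrt{\log_2s}\,\big\rceil,\qquad m=\lceil\log s/\log h\rceil,$$
and let $q$ be the least power of two with $q\ge10dmh$. Fix a subset $H\subseteq\mathbb F_q$ of size $h$. Label the nodes of each layer by elements of $H^m$, giving unused labels the constant value zero.

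For $g\in H^m$, let $\chi_g$ be the polynomial of degree less than $h$ in each variable that equals 1 at $g$ and 0 on the rest of $H^m$. Encode layer $\ell$ as
$$V_\ell=\sum_{g\in H^m}(\text{value of node }g\text{ in layer }\ell)\,\chi_g.$$
For $p,p'\in\mathbb F_q^m$, define the question
$$Q_\ell[p,p']=\big(V_\ell(p),V_\ell(p')\big),$$
whose answer set is $\mathbb F_q^2$. We represent all these questions by induction on $\ell$.

**The input layer.** The field has characteristic two. In a basis over $\mathbb F_2$, each of the $2\log_2q$ coordinates of $Q_0[p,p']$ is therefore a parity of input bits. These parities, over all $p$ and $p'$, form the list in the lemma.

Repeat coordinates until their number is a power of two, and apply the average rule. This represents $Q_0[p,p']$ with margin $\gamma/(4\log_2q)$.

**From one layer to the next.** Node $g$ of layer $\ell$ applies a multilinear polynomial $\phi_g$ over $\mathbb F_2$ to two nodes $g',g''$ of layer $\ell-1$. Fix $p,p'$ and $\tau\in\mathbb F_q$. For $\eta,\eta'\in\mathbb F_q^m$, set
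$$W(\eta,\eta')=\sum_{g\in H^m}\big(\chi_g(p)+\tau\chi_g(p')\big)\,\chi_{g'}(\eta)\,\chi_{g''}(\eta')\,\phi_g\big(V_{\ell-1}(\eta),V_{\ell-1}(\eta')\big).$$
This polynomial has degree less than $2h$ in each of its $2m$ variables. Its sum over $H^{2m}$ is $V_\ell(p)+\tau V_\ell(p')$.

For a prefix $\pi\in\mathbb F_q^k$, define the questions
$$T[\pi]=\sum_{\beta\in H^{2m-k}}W(\pi,\beta)\quad(0\le k\le2m),$$
$$U[\pi](X)=\sum_{\beta\in H^{2m-k-1}}W(\pi,X,\beta)\quad(0\le k<2m).$$
The answer set of $T[\pi]$ is $\mathbb F_q$. The answer set of $U[\pi]$ consists of all univariate polynomials of degree less than $2h$. We represent these questions in order of decreasing prefix length.

1. If $\pi=(\eta,\eta')$ has length $2m$, then $T[\pi]$ is a fixed function of $Q_{\ell-1}[\eta,\eta']$. The minimum rule represents it with no loss of margin.
2. For a shorter prefix, evaluating $U[\pi]$ at $r\in\mathbb F_q$ gives $T[\pi,r]$. Distinct answers to $U[\pi]$ agree at fewer than $2h$ points. The average rule represents $U[\pi]$ with $\lambda=1-2h/q$.
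3. Since $T[\pi]=\sum_{r\in H}U[\pi](r)$, the minimum rule represents $T[\pi]$ with no further loss.

After $2m$ repetitions of steps 2 and 3, we have represented $V_\ell(p)+\tau V_\ell(p')$. We do this for every $\tau$. Two distinct pairs in $\mathbb F_q^2$ give the same combination for at most one $\tau$. One more use of the average rule, with $\lambda=1-1/q$, therefore represents $Q_\ell[p,p']$.

**Margin.** Over all $d$ layers the margin is multiplied by
$$(1-2h/q)^{2md}(1-1/q)^d\ge1-5dmh/q\ge\tfrac12.$$
An output bit with label $g$ is a function of $Q_d[g,g]$. The minimum rule represents it with margin $\gamma/(8\log_2q)=\Omega(\gamma/\log s)$.

**Size and depth.** There are $O(dm\,q^{4m+1})$ questions, each with at most $q^{2h}$ answers. Each answer wire is a minimum or average of at most $q^{2h}$ earlier wires. After expanding fan-in and fan-out into binary trees, the size is $q^{O(m+h)}$.

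We have $m+h=O(\log s/\log\log s)$ and $\log q=O(\log d+\log\log s)$, so this size is $s^*$. There are $O(dm)$ successive applications of the rules, and each contributes depth $O((m+h)\log q)$. The total depth is $O(d\log^3s)$. ∎

### D. Convergence Time in Theorem 4

Let $u(t)\le c$ be the cumulative flux, which is nondecreasing. The state $b(t)\ge0$ satisfies $|b(t)-a_x-Mu(t)|\le\varepsilon C$ at all times.

We use one property of the kinetics: while at least half its stock remains, a reaction runs at rate at least $\kappa$ times the product of its reactant concentrations. Every stock is at least 4, so this also holds if the fuel is included as a mass-action factor.

Define the supplies $\bar b_i(t)$ as in Section 3A. Consider a reaction $j$ with ideal flux $v\le c_j/2$. Suppose that from time $t_0$ onward,
$$\Big|\min_{i:\,r_{ij}>0}\bar b_i(t)/r_{ij}-v\Big|\le E.$$
Nonnegativity gives $u_j(t)\le v+E$ for $t\ge t_0$.

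Put $\Delta(t)=v-E-u_j(t)$. While $\Delta>0$, at least half the stock remains and every reactant has concentration at least $\Delta$. So $\Delta'\le-\kappa\Delta^2$ for a bimolecular reaction, and $\Delta'\le-\kappa\Delta$ for a unimolecular one. In either case, $\Delta\le\varepsilon c_j$ from time $t_0+1/(\kappa\varepsilon)$ onward.

After this delay, then, $|u_j(t)-v|\le E+\varepsilon c_j$. This estimate replaces (1) in the proof of Lemma 1 and changes only its constants. By induction along the network, the error bounds hold at all times after a delay of $1/(\kappa\varepsilon)$ per level.

The CRN has $O(d\log^4s)$ levels. Taking the constant in the tolerance small enough, this is at most $1/\varepsilon$, and the error due to faults and delay is at most $\delta/4$. The output is therefore within $\delta$ of $f(x)$ for all $t\ge1/(\kappa\varepsilon^2)$. ∎
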